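# Transport-relaxed Schrödinger bridge through a curve of discrete measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Xu and Zhang replace the two marginal constraints of the Schrödinger bridge by transport penalties. For discrete data they find a logarithmic blow-up whose rate depends only on the dimension. We ask what happens when the penalty acts at every time, along a curve of measures with fixed finite support and varying weights. No continuous process has such marginals. We expand the value up to a vanishing error. The leading term contains the length of the curve for the edge-squared metric of the data, the logarithmic term counts jumps, and the constant is the value of a Schrödinger problem for jump processes. In total variation, the relaxed bridge is asymptotic to a smoothed copy of the optimal jump process plus independent Ornstein–Uhlenbeck noise. For a Brownian reference, the limit is an explicit Markov chain on the Gabriel graph of the data. The results hold for every configuration of points in every dimension.

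## 1 Introduction

Schrödinger (1931) asked how a cloud of independent Brownian particles most probably moved, given its distributions $\mu_0$ and $\mu_1$ at two times. The answer is the path law $P$ that agrees with the observations and has the least entropy $H(P|\gamma)$ relative to the law $\gamma$ of one particle. If the observations are discrete, every such $P$ has infinite entropy. Jiang, Xu and Zhang (2026) therefore minimize

$$
\varepsilon^{-1}\operatorname{OT}(\mu_0,P_0)+\varepsilon^{-1}\operatorname{OT}(\mu_1,P_1)+H(P|\gamma), \tag{1.1}
$$

in its static form. Here $P_t$ is the marginal at time $t$, and $\operatorname{OT}$ is the transport cost for $\frac12|x-y|^2$ on $\mathbb R^d$. For discrete $\mu_0,\mu_1$, they show that the minimizer converges as $\varepsilon\to0$ to a Schrödinger bridge between the atoms, and that the minimum is $-d\ln\varepsilon$ plus a convergent term. Thus the divergence does not depend on the data.

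A bridge is a process, however, and observations may be available along the way. The simplest discrete example is a histogram with fixed bins and changing frequencies, that is, a curve $(\mu_t)_{0\le t\le1}$ of probability measures on a finite set $\mathcal X\subset\mathbb R^d$. The constrained problem now fails for a second reason. A continuous path in $\mathcal X$ is constant, so no law on continuous paths can reproduce a change in the weights.

Does the transport relaxation still select a limit, and does its blow-up still ignore the data? To answer this, we study the minimizer $P^\varepsilon$ of

$$
I^\varepsilon(P):=\frac{\operatorname{OT}(\mu_0,P_0)+\operatorname{OT}(\mu_1,P_1)}{\varepsilon}+\frac1{\varepsilon^2}\int_0^1\operatorname{OT}(\mu_t,P_t)\,dt+H(P|\gamma). \tag{1.2}
$$

With the weight $\varepsilon^{-2}$, the running penalty holds a particle at distance of order $\sqrt\varepsilon$ from an atom, as the endpoint penalties do. It also makes the fluctuations around a single atom exactly stationary.

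### 1.1 Main results

We assume that the weights of $\mu_t$ are positive and, for instance, real analytic in $t$. We also assume that $\gamma$ has a positive, bounded, continuous density $\rho$ with respect to the reversible Wiener measure. The precise conditions are Assumptions 3.1 and 3.2.

For a step path $z$ in $\mathcal X$ with jumps $D_1,\dots,D_N$, let $[z]=\sum_k|D_k|^2$ be its quadratic variation. Let $\Pi(\mu)$ be the set of laws on step paths with marginals $\mu_t$. The limit is selected from $\Pi(\mu)$ in three stages.

1. Minimize the expected quadratic variation. Call the minimum $\mathsf V$.
2. Among the minimizers, *maximize* the expected number of jumps. Call the maximum $\mathsf N$ and the set of maximizers $\Pi^*$.
3. Minimize $H(\cdot|\sigma)$ over $\Pi^*$, and call the minimizer $Q^*$. The reference measure is

$$
\sigma(dz)=\pi^{d/2}\rho(z)\,\kappa(z)\,dz,\qquad \kappa(z)=\prod_{k=1}^N\frac{|D_k|}{2\sqrt\pi}, \tag{1.3}
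$$

where $dz$ is counting measure on the sequence of visited points times Lebesgue measure on the jump times.

Theorem 4.1 shows that the three stages correspond to the three terms of the expansion

$$
I^\varepsilon(P^\varepsilon)=\frac{2d+\mathsf V}{4\varepsilon}+\frac{3\mathsf N-d}{2}\,\ln\varepsilon+H(Q^*|\sigma)+o(1).
$$

Both divergent terms depend on the data. The number $\mathsf V$ is the length of $t\mapsto\mu_t$ in the $1$-Wasserstein distance over the *edge-squared metric*, the shortest-path metric on $\mathcal X$ with edge lengths $|x-y|^2$.

The same theorem describes the bridge. Up to an error that vanishes in total variation on path space, $P^\varepsilon$ is the law of

$$
X_t=\frac1{2\varepsilon}\int_{\mathbb R}e^{-|t-s|/\varepsilon}z_s\,ds+\xi_t.
$$

Here $z\sim Q^*$ is extended by constants outside $[0,1]$, and $\xi$ is an independent centered Gaussian process with covariance $\frac\varepsilon2e^{-|t-s|/\varepsilon}\mathrm{Id}$.

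Under $Q^*$, a jump from $x$ to $y$ is possible only if the closed ball with diameter $[x,y]$ contains no other atom (Proposition 3.2). Thus the limit moves on the graph of Gabriel and Sokal (1969). If $\gamma$ is a Brownian motion, $Q^*$ is a Markov chain, and its rates at each time solve a finite-dimensional convex problem (Proposition 3.3).

### 1.2 Related literature

The closest result is Theorem 4.2 of Jiang, Xu and Zhang (2026), described above. Their Laguerre-cell duality is the model for our lower bound. Other relaxations of endpoint constraints appear in Garg et al. (2024), in Ma et al. (2025) and, for martingale transport, in Chen et al. (2026). Entropy minimization with marginals prescribed at all times is studied by Cattiaux and Léonard (1994) and by Baradat and Léonard (2020). Lavenant et al. (2021) use likelihood penalties at many times to recover a diffusion from snapshots. In these works the solution is absolutely continuous with respect to the reference, whereas our limit does not have continuous paths. We know of no earlier study of (1.2).

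The mechanism behind our result is tunnelling, as in Simon (1984) and Helffer and Sjöstrand (1984). For two atoms, our weight per jump is half the level splitting of the double oscillator (Merzbacher, 1998). The Agmon metric of the potential $\frac12\operatorname{dist}(\cdot,\mathcal X)^2$ is, up to a factor, the nearest-neighbor metric. Chu et al. (2018) identified the latter with the edge-squared metric, which explains the form of $\mathsf V$. Our proofs do not use these results.

Variational limits from diffusions to jump processes are obtained by Peletier et al. (2010), Arnrich et al. (2012) and Landim et al. (2025). There the landscape is given, and time is rescaled so that transitions are typical. Here the landscape is a nonsmooth dual variable, and transitions are forced at a rate exponentially larger than the natural one. Selection by a transport cost and then by entropy also occurs for the lazy random walks of Léonard (2016). In that work the graph and its rates are inputs, while here they are produced by the limit.

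Finally, the mass of our dual measure is a weighted Wills functional. See Vitale (1996), and Mourtada (2023) for its relation to covering numbers, which is the idea behind the first two steps of our proof of Proposition 4.4.

### 1.3 Outline

Section 2 collects notation and Gaussian estimates. Section 3 solves the limit problem. Section 4 proves the main theorem, apart from one estimate on the dual measure, which is proved in Section 5. Section 6 gives two examples.

## 2 Preliminaries

### 2.1 Notations

The set $\mathcal X$ has $n\ge2$ points. We put

$$
c(x,y)=\tfrac14|x-y|^2,\qquad c_0=\min_{x\ne y}c(x,y),\qquad \ell=\ln(1/\varepsilon),
$$

and $\langle f,\eta\rangle=\sum_{x\in\mathcal X}f(x)\eta(x)$. Throughout, $\varepsilon$ is sufficiently small. Constants $C$ and error terms are uniform over the paths under consideration, and $C$ does not depend on $\varepsilon$.

Let $W$ be the Wiener measure on $\Omega=C([0,1];\mathbb R^d)$ with Lebesgue initial measure. Set

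$$
\lambda=\varepsilon^{-1}\delta_0+\varepsilon^{-2}\,dt+\varepsilon^{-1}\delta_1\quad\text{on }[0,1],
$$

and write $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ for the inner product and norm of $L^2(\lambda;\mathbb R^d)$. The transport terms in (1.2) add up to $\int\operatorname{OT}(\mu_t,P_t)\,\lambda(dt)$.

A *label path* is a Borel map $z:[0,1]\to\mathcal X$. We extend it to $\mathbb R$ by the values $z_0$ and $z_1$, and we extend $\mu$ in the same way. The set $\mathbb S$ of *step paths* consists of the right-continuous label paths with finitely many jumps, at times $0<s_1<\dots<s_N<1$. We embed $\Omega$ and $\mathbb S$ in $\mathbb H=L^2(\delta_0+dt+\delta_1;\mathbb R^d)$, and weak convergence refers to this space.

A measure $Q$ on $\mathbb S$ has *flux* $J$ if the $Q$-integral of the number of jumps from $x$ to $y$ during $(a,b]$ is $\int_a^bJ_t(x,y)\,dt$. In that case

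$$
\partial_tQ_t=\nabla^*J_t,\qquad\text{where }\ \nabla^*J(x):=\sum_{y\ne x}\big(J(y,x)-J(x,y)\big).
$$

For a probability measure $P$ and a finite measure $\eta$ on a Polish space, we use the Donsker–Varadhan formula

$$
H(P|\eta)=\sup_{f\in C_b}\Big\{\int f\,dP-\ln\int e^f\,d\eta\Big\}. \tag{2.1}
$$

### 2.2 Gaussian measures around a label path

Let $G_0$ be the centered Gaussian law on $\Omega$ with covariance $\frac\varepsilon2e^{-|t-s|/\varepsilon}\mathrm{Id}$. Define

$$
Kz(t)=\int\frac\varepsilon2e^{-|t-s|/\varepsilon}z_s\,\lambda(ds)=\frac1{2\varepsilon}\int_{\mathbb R}e^{-|t-s|/\varepsilon}z_s\,ds,
$$

and let $G_z$ be the translate of $G_0$ by $Kz$. By the Cameron–Martin formula, $dG_z/dG_0$ is the function

$$
g_z(X)=\exp\big(\langle X,z\rangle_\lambda-\tfrac12\langle z,Kz\rangle_\lambda\big).
$$

Hence, for any two label paths,

$$
\ln\frac{g_\zeta(X)}{g_z(X)}=\langle X-Kz,\zeta-z\rangle_\lambda-\tfrac12\langle\zeta-z,K(\zeta-z)\rangle_\lambda. \tag{2.2}
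$$

We also use the measure $\omega(ds,dt)=\varepsilon^{-3}e^{-(t-s)/\varepsilon}\,ds\,dt$ on $\{s<t\}\subset\mathbb R^2$. It satisfies

$$
\omega\{s<a,\ t>b\}=\varepsilon^{-1}e^{-(b-a)/\varepsilon}\qquad\text{for }a\le b. \tag{2.3}
$$

**Lemma 2.1.** *Let $\Lambda_\varepsilon=\frac d{2\varepsilon}-\frac d2\ln(\pi\varepsilon)$ and $F(z)=\int c(z_s,z_t)\,d\omega$. For every label path,*

$$
e^{-\frac12\|X-z\|_\lambda^2}\,W(dX)=e^{-\Lambda_\varepsilon-F(z)}\,G_z(dX). \tag{2.4}
$$

*For a step path,*

$$
F(z)=\frac1{4\varepsilon}\sum_{k,l}D_k\cdot D_l\,e^{-|s_k-s_l|/\varepsilon},\qquad (Kz)'(t)=\frac1{2\varepsilon}\sum_kD_k\,e^{-|t-s_k|/\varepsilon}. \tag{2.5}
$$

*Proof.* The measure $G_0$ is the stationary law of $d\xi=-\varepsilon^{-1}\xi\,dt+dB$. Girsanov's theorem and the identity $\int_0^1X\cdot dX=\frac12(|X_1|^2-|X_0|^2-d)$ give $dG_0/dW=\exp(\Lambda_\varepsilon-\frac12\|X\|_\lambda^2)$. This proves (2.4) with $\frac12\langle z,z-Kz\rangle_\lambda$ in place of $F(z)$. Since $K$ is symmetric and preserves constants, this quantity equals

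$$
\iint_{s<t}c(z_s,z_t)\,\varepsilon e^{-(t-s)/\varepsilon}\,\lambda(ds)\lambda(dt)=F(z).
$$

For (2.5), expand $|z_t-z_s|^2$ in the jumps and use (2.3), and differentiate the convolution. ∎

### 2.3 Typical noise

Define

$$
\mathcal T=\Big\{\xi\in\Omega:\ \sup_t|\xi_t|\le\ell\sqrt\varepsilon,\ \text{ and }\ |\xi_t-\xi_s|\le\varepsilon^{2/3}\text{ whenever }|t-s|\le\varepsilon^{7/5}\Big\}.
$$

**Lemma 2.2.** *Suppose a continuous process $\xi$ satisfies $E\exp\int\xi\cdot d\nu\le E_{G_0}\exp\int X\cdot d\nu$ for every finitely supported $\mathbb R^d$-valued measure $\nu$ on $[0,1]$. Then $\xi\notin\mathcal T$ with probability $O(\varepsilon^k)$, for every $k$.*

*Proof.* The coordinates of $\xi_t$ and of $\xi_t-\xi_s$ are sub-Gaussian with variance parameters $\varepsilon/2$ and $|t-s|$. By dyadic chaining, the oscillation on an interval of length $h$ exceeds $a$ with probability at most $Ce^{-a^2/(Ch)}$. Take $h=\varepsilon^{7/5}$ and $a=\varepsilon^{2/3}/2$, so that $a^2/h=\varepsilon^{-1/15}/4$. Also, $|\xi_t|>\ell\sqrt\varepsilon/2$ has probability at most $Ce^{-\ell^2/C}$ for each $t$. A union bound over a grid of mesh $h$ concludes the proof. ∎

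Let $p:[0,1]\times\mathcal X\to\mathbb R$ be bounded and Borel. Let $z^X_t$ be the minimizer of $x\mapsto\frac12|X_t-x|^2+p_t(x)$, with ties broken by a fixed order on $\mathcal X$. Thus $z^X_t$ names the Laguerre cell containing $X_t$. The *dual measure* associated with $p$ is

$$
\Gamma(dX)=\exp\Big(\Lambda_\varepsilon-\int\min_{x\in\mathcal X}\big\{\tfrac12|X_t-x|^2+p_t(x)\big\}\,\lambda(dt)\Big)\,W(dX). \tag{2.6}
$$

Although $z^X$ depends on $X$, the residual $\xi^X:=X-Kz^X$ obeys Gaussian bounds.

**Lemma 2.3.** *The measure $\Gamma$ is finite, and $\Gamma(\xi^X\notin\mathcal T)=o(1)\,\Gamma(\Omega)$ uniformly in $p$.*

*Proof.* The density of $\Gamma$ with respect to $G_0$ is

$$
g(X)=\max_z\,\exp\Big(\langle X,z\rangle_\lambda-\tfrac12\|z\|_\lambda^2-\int p_t(z_t)\,\lambda(dt)\Big),
$$

and the maximum over label paths is attained at $z^X$. It grows at most exponentially in $\sup|X|$, so it is integrable.

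Given $\nu$, put $h_t=\int\frac\varepsilon2e^{-|t-s|/\varepsilon}\nu(ds)$. Using $z^X$ in the maximum that defines $g(X-h)$ gives

$$
g(X-h)\ge g(X)\,e^{-\langle h,z^X\rangle_\lambda}=g(X)\,e^{-\int Kz^X\cdot d\nu}.
$$

By the Cameron–Martin formula,

$$
\Gamma(\Omega)\,E_{G_0}e^{\int X\cdot d\nu}=E_{G_0}\Big[g(X-h)\,e^{\int X\cdot d\nu}\Big]\ge\int e^{\int\xi^X\cdot d\nu}\,d\Gamma.
$$

So Lemma 2.2 applies to $\xi^X$ under $\Gamma/\Gamma(\Omega)$. ∎

## 3 Potentials, existence, and uniqueness

The following assumptions hold from now on.

**Assumption 3.1.** Each weight $t\mapsto\mu_t(x)$ is positive on $[0,1]$ and has a Lipschitz derivative. There are times $0=t_0<\dots<t_M=1$ such that $t\mapsto\mu_t(A)$ is monotone on $[t_{m-1},t_m]$ for all $m$ and all $A\subset\mathcal X$.

**Assumption 3.2.** The probability measure $\gamma$ equals $\rho W$, where $\rho:\mathbb H\to(0,\infty)$ is bounded and continuous.

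Assumption 3.1 covers positive real analytic weights and positive $C^1$ splines. Assumption 3.2 covers Brownian motion with a positive, bounded, continuous initial density. It also allows $\rho$ to depend on both endpoints, as in the static problem (1.1).

The entropy $H(\cdot|\gamma)$ is strictly convex and has weakly compact sublevel sets of laws on $\Omega$. The transport terms are convex and lower semicontinuous, and $I^\varepsilon$ is finite at $\gamma$ conditioned on a ball. Hence $P^\varepsilon$ exists and is unique.

We turn to the limit problem. Among the arrays $J\ge0$ with $\nabla^*J=\dot\mu_t$, first minimize $\sum c(x,y)J(x,y)$ and then maximize $\sum J(x,y)$. Let $\mathcal F_t$ be the resulting set of optimizers.

**Lemma 3.1.** *For each $m$ there are $u^m:\mathcal X\to\mathbb R$ and $v^m:\mathcal X\to\mathbb Z$ with the following properties.*

*(i) For $x\ne y$ we have $u^m(y)-u^m(x)\le c(x,y)$. In case of equality, $v^m(y)-v^m(x)\ge1$.*

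*(ii) Let $\mathcal A_m$ be the set of pairs for which both inequalities are equalities. On $[t_{m-1},t_m]$ there is a continuous $J_t\ge0$, supported on $\mathcal A_m$, with $\nabla^*J_t=\dot\mu_t$.*

*(iii) For $t\in[t_{m-1},t_m]$, the set $\mathcal F_t$ consists of the feasible $J$ supported on $\mathcal A_m$. The two optimal values are $\langle u^m,\dot\mu_t\rangle$ and $\langle v^m,\dot\mu_t\rangle$.*

*Proof.* Put $b=\mu_{t_m}-\mu_{t_{m-1}}$. For $0<\theta<c_0$, minimize $\sum(c-\theta)J$ subject to $J\ge0$ and $\nabla^*J=b$. This network flow problem has an optimal basis (Bertsimas and Tsitsiklis, 1997, Chapter 7). That is, there is a spanning tree with oriented edges that supports a feasible $J$, together with a function $\varphi$ such that $\varphi(y)-\varphi(x)\le c(x,y)-\theta$ for all $x\ne y$, with equality on the tree.

There are finitely many trees, so one of them serves along a sequence $\theta\to0$. Define $u^m$ and $v^m$ by requiring increments $c(x,y)$ and $1$ along its edges. Then $\varphi=u^m-\theta v^m$ up to a constant, and letting $\theta\to0$ gives (i).

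The flow on a tree edge $(x,y)$ is $b(A)$, where $A$ is the component containing $y$ after this edge is removed. Since $b(A)\ge0$, Assumption 3.1 gives $\dot\mu_t(A)\ge0$ on $[t_{m-1},t_m]$. Setting $J_t(x,y)=\dot\mu_t(A)$ proves (ii). For (iii), sum the inequalities in (i) against a feasible $J$ and note that (ii) attains both bounds. ∎

Let $\mathbb S^*$ be the set of step paths whose jumps during $(t_{m-1},t_m]$ belong to $\mathcal A_m$, for every $m$. Each such jump increases $u^m$, so these paths have at most $N_0=(n-1)M$ jumps. In particular $\mathbb S^*$ is relatively compact in $\mathbb H$, and $\ln\rho$ and $\ln\kappa$ are bounded on it.

**Proposition 3.2.** *We have $\Pi^*=\{Q\in\Pi(\mu):Q(\mathbb S^*)=1\}$ and*

$$
\mathsf V=4\sum_m\int_{t_{m-1}}^{t_m}\langle u^m,\dot\mu_t\rangle\,dt,\qquad \mathsf N=\sum_m\int_{t_{m-1}}^{t_m}\langle v^m,\dot\mu_t\rangle\,dt. \tag{3.1}
$$

*Every $Q\in\Pi^*$ has a flux bounded by $C$, and $H(\cdot|\sigma)$ has a unique minimizer $Q^*$ on $\Pi^*$, with finite value. If $(x,y)\in\mathcal A_m$, the closed ball with diameter $[x,y]$ contains no third point of $\mathcal X$.*

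*Proof.* For $z\in\mathbb S$, Lemma 3.1(i) gives

$$
\tfrac14[z]\ge\sum_m\big(u^m(z_{t_m})-u^m(z_{t_{m-1}})\big).
$$

If equality holds, then also $N\le\sum_m(v^m(z_{t_m})-v^m(z_{t_{m-1}}))$. Both are equalities exactly on $\mathbb S^*$. The expectations of the right sides are the same for all $Q\in\Pi(\mu)$.

For a measurable choice $J_t\in\mathcal F_t$, let $Q^J$ be the Markov chain with initial law $\mu_0$ and rates $J_t(x,y)/\mu_t(x)$. By the forward equation, it has marginals $\mu$ and flux $J$. It lives on $\mathbb S^*$, which proves the description of $\Pi^*$ and (3.1). Its density with respect to $dz$ is

$$
\mu_0(z_0)\prod_k\frac{J_{s_k}(z_{s_k-},z_{s_k})}{\mu_{s_k}(z_{s_k-})}\;\exp\Big(-\int_0^1\sum_y\frac{J_t(z_t,y)}{\mu_t(z_t)}\,dt\Big). \tag{3.2}
$$

This is bounded, so $H(Q^J|\sigma)<\infty$. The measure $\sigma$ is finite, and $\Pi^*$ is convex and closed in total variation. On such a set, a relative entropy that is finite somewhere has a unique minimizer (Csiszár, 1975, Theorem 2.1).

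Under $Q\in\Pi^*$, the expected number of jumps in $(s,t]\subset(t_{m-1},t_m]$ is $\langle v^m,\mu_t-\mu_s\rangle\le C(t-s)$. This gives a bounded flux.

Finally, a third point $w$ in the ball satisfies $c(x,w)+c(w,y)\le c(x,y)$. The inequality for $u^m$ is then an equality on both $(x,w)$ and $(w,y)$. Hence $v^m(y)-v^m(x)\ge2$, contradicting $(x,y)\in\mathcal A_m$. ∎

By Lemma 3.1(iii), the number $4\langle u^m,\dot\mu_t\rangle$ is the Kantorovich–Rubinstein norm of $\dot\mu_t$ for the edge-squared metric. This gives the description of $\mathsf V$ as a length.

**Proposition 3.3.** *Suppose $\rho(X)=\rho_0(X_0)$. Let $J^*_t$ be the minimizer over $\mathcal F_t$ of*

$$
\mathcal H_t(J)=\sum_{x\ne y}J(x,y)\Big(\ln\frac{2\sqrt\pi\,J(x,y)}{\mu_t(x)\,|x-y|}-1\Big).
$$

*Then $Q^*$ is the Markov chain with initial law $\mu_0$ and rates $J^*_t(x,y)/\mu_t(x)$, and*

$$
H(Q^*|\sigma)=\sum_x\mu_0(x)\ln\frac{\mu_0(x)}{\pi^{d/2}\rho_0(x)}+\int_0^1\mathcal H_t(J^*_t)\,dt.
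$$

*Proof.* Let $Q\in\Pi^*$ have finite entropy and flux $J$. Then $J_t\in\mathcal F_t$ for almost every $t$. By (3.2), the $Q$-expectation of $\ln(dQ^J/d\sigma)$ is determined by $\mu$ and $J$. Computing it gives

$$
H(Q|\sigma)=H(Q|Q^J)+\sum_x\mu_0(x)\ln\frac{\mu_0(x)}{\pi^{d/2}\rho_0(x)}+\int_0^1\mathcal H_t(J_t)\,dt.
$$

The function $\mathcal H_t$ is strictly convex on the compact polytope $\mathcal F_t$, so $J^*_t$ is unique and measurable in $t$. The right side is minimal at $Q=Q^{J^*}$. ∎

By (2.5), two jumps at distance of order $\varepsilon$ can interact with energy of order $1/\varepsilon$. For a Markov chain this would contribute at order one, so we need competitors whose jumps are separated. Let $\mathbb S_\tau\subset\mathbb S^*$ consist of the paths whose jump times are at least $\tau$ apart.

**Lemma 3.4.** *The infimum of $H(Q|\sigma)$ over those $Q\in\Pi^*$ that live on some $\mathbb S_\tau$, $\tau>0$, equals $H(Q^*|\sigma)$.*

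*Proof.* Fix $\eta\in(0,1)$. Put $Q^{(1)}=(1-\eta)Q^*|_{\mathbb S_\tau}$ and $Q'=Q^*-Q^{(1)}$. The mass $w$ of $Q'$ tends to $\eta$ as $\tau\to0$. Its marginals satisfy $\mu'_t\ge\eta\mu_t$, and its flux satisfies $J'\le C$. So for small $\tau$,

$$
\alpha_t(x):=\mu'_t(x)-\int_{(t-\tau)^+}^t\sum_yJ'_s(y,x)\,ds\ge\eta/C.
$$

Let $Q^{(2)}$ be the measure of mass $w$ under which the path starts from $\mu'_0$ and jumps at rates $J'_t(x,y)/\alpha_t(x)$, except that it is frozen for a time $\tau$ after each jump. The mass $\beta_t(x)$ that is at $x$ and not frozen solves

$$
\dot\beta_t(x)=1_{\{t>\tau\}}\sum_yJ'_{t-\tau}(y,x)\frac{\beta_{t-\tau}(y)}{\alpha_{t-\tau}(y)}-\sum_yJ'_t(x,y)\frac{\beta_t(x)}{\alpha_t(x)},\qquad\beta_0=\mu'_0.
$$

This linear delay equation has a unique solution, and $\alpha$ solves it. Thus $Q^{(2)}$ has flux $J'$, and therefore marginals $\mu'$. It follows that $Q^{(1)}+Q^{(2)}$ belongs to $\Pi^*$ and lives on $\mathbb S_\tau$.

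The rates are at most $C/\eta$, so $dQ^{(2)}/d\sigma\le(C/\eta)^{N_0}$. By convexity,

$$
H(Q^{(1)}+Q^{(2)}|\sigma)\le(1-w)\,H\big(Q^*(\cdot\mid\mathbb S_\tau)\,\big|\,\sigma\big)+w\ln\frac{(C/\eta)^{N_0}}{w}.
$$

Let $\tau\to0$ and then $\eta\to0$. ∎

## 4 Blow-up penalty limit

For a finite measure $\eta$ on $\mathbb S$, write $\eta G=\int G_z\,\eta(dz)$. Put

$$
R_\varepsilon=\frac{2d+\mathsf V}{4\varepsilon}+\frac{3\mathsf N-d}2\ln\varepsilon.
$$

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, as $\varepsilon\to0$,*

$$
I^\varepsilon(P^\varepsilon)=R_\varepsilon+H(Q^*|\sigma)+o(1)\qquad\text{and}\qquad\|P^\varepsilon-Q^*G\|_{\mathrm{TV}}\to0.
$$

*In particular, $P^\varepsilon$ converges weakly to $Q^*$.*

**Remark 4.1.** The terms can be read as follows. Staying near an atom costs $d/(2\varepsilon)$ per unit time, and a jump $D$ costs $|D|^2/(4\varepsilon)$. A jump takes time of order $\varepsilon$, but its date can be read from the path to within order $\varepsilon^{3/2}$. Randomizing the date therefore saves entropy $\frac32\ln(1/\varepsilon)$, which is why ties are broken in favour of more jumps.

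**Remark 4.2.** The proof uses that the atoms are fixed, and it uses the ratio between the endpoint and running weights in (1.2). We do not treat moving atoms or other ratios.

The theorem follows from three propositions. The first constructs a competitor.

**Proposition 4.2.** *We have $\limsup_{\varepsilon\to0}\big(I^\varepsilon(P^\varepsilon)-R_\varepsilon\big)\le H(Q^*|\sigma)$.*

*Proof.* Let $Q=q(z)\,dz\in\Pi^*$ have finite entropy and live on $\mathbb S_\tau$, with $\tau$ fixed. By Lemma 3.4, it suffices to prove the bound with $H(Q|\sigma)$ on the right.

*Step 1.* For $z\in\mathbb S_\tau$, put $\hat D_k=D_k/|D_k|$ and

$$
\Omega_z=\big\{Kz+\xi:\ \xi\in\mathcal T,\ \ |\xi_{s_k}\cdot\hat D_k|\le\varepsilon^{3/5}\text{ for all }k\big\}.
$$

Under $G_0$, the vector $(\sqrt{2/\varepsilon}\,\xi_{s_k}\cdot\hat D_k)_k$ is Gaussian, with covariance tending to the identity. Together with Lemma 2.2, this gives

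$$
G_z(\Omega_z)=(1+o(1))\Big(\frac{2\varepsilon^{3/5}}{\sqrt{\pi\varepsilon}}\Big)^N. \tag{4.1}
$$

*Step 2.* Let $X=Kz+\xi\in\Omega_z$. We bound the $dz$-measure $|\mathbb S(X)|$ of the set $\mathbb S(X)=\{\tilde z\in\mathbb S_\tau:X\in\Omega_{\tilde z}\}$.

For $\tilde z\in\mathbb S(X)$, the function $f=Kz-K\tilde z$ satisfies $|f|\le2\ell\sqrt\varepsilon$ and $|f''|\le C\varepsilon^{-2}$ on $[0,1]$. Taylor's formula with step $\varepsilon^{5/4}$ gives $\varepsilon f'=o(1)$. By (2.5),

$$
\sum_kD_ke^{-|t-s_k|/\varepsilon}=\sum_l\tilde D_le^{-|t-\tilde s_l|/\varepsilon}+o(1)\qquad\text{on }[0,1].
$$

Evaluating at $s_k$ yields a jump of $\tilde z$ with $D_k=a\tilde D_l+o(1)$, where $a=e^{-|s_k-\tilde s_l|/\varepsilon}$. Evaluating at $\tilde s_l$ yields $\tilde D_l=aD_k+o(1)$. Thus $a=1-o(1)$, and $\tilde D_l=D_k$ because $\mathcal X$ is finite. By symmetry, the two paths have the same sequence of jumps, and $\tilde s_k-s_k=o(\varepsilon)$. Then $f=z_0-\tilde z_0+o(1)$, so they also start at the same point.

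Both $Kz(s_k)$ and $K\tilde z(\tilde s_k)$ lie within $O(e^{-\tau/\varepsilon})$ of the midpoint of the $k$-th jump. Therefore

$$
(X-K\tilde z)(\tilde s_k)\cdot\hat D_k=\xi_{\tilde s_k}\cdot\hat D_k+(1+o(1))\frac{|D_k|}{2\varepsilon}(\tilde s_k-s_k)+O(e^{-\tau/\varepsilon}).
$$

The left side is at most $\varepsilon^{3/5}$ in absolute value. This first gives $|\tilde s_k-s_k|\le C\ell\varepsilon^{3/2}$. We may then replace $\xi_{\tilde s_k}$ by $\xi_{s_k}$, with an error $\varepsilon^{2/3}=o(\varepsilon^{3/5})$. So $\tilde s_k$ lies in an interval of length $(1+o(1))\,4\varepsilon^{8/5}/|D_k|$ determined by $z$ and $X$. With (4.1), we obtain

$$
\frac{|\mathbb S(X)|}{G_z(\Omega_z)}\le(1+o(1))\frac{\varepsilon^{3N/2}}{\kappa(z)}. \tag{4.2}
$$

*Step 3.* Draw $z\sim Q$ and then $X\sim G_z(\cdot\mid\Omega_z)$. Let $P$ be the law of $X$. Its transport terms are at most $\frac12E\|X-z\|_\lambda^2$, and

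$$
\frac{dP}{d\gamma}(X)=\int_{\mathbb S(X)}\frac{q(z)}{G_z(\Omega_z)}\frac{dG_z}{d\gamma}(X)\,dz.
$$

Jensen's inequality for $a\mapsto a\ln a$ and the uniform law on $\mathbb S(X)$ gives

$$
H(P|\gamma)\le E\ln\Big(q(z)\,\frac{dG_z}{d\gamma}(X)\,\frac{|\mathbb S(X)|}{G_z(\Omega_z)}\Big).
$$

By (2.4) and (4.2),

$$
I^\varepsilon(P)\le\Lambda_\varepsilon+E\Big[F(z)+\tfrac32N\ln\varepsilon+\ln\frac{q(z)}{\kappa(z)\rho(X)}\Big]+o(1).
$$

Here $EN=\mathsf N$, and $EF(z)=\mathsf V/(4\varepsilon)+o(1)$ by (2.5). The paths $Kz$ are uniformly bounded and have uniformly bounded variation, so they stay in a compact subset of $\mathbb H$. Moreover, $Kz\to z$ in $\mathbb H$ for each $z$, and $\sup|X-Kz|\le\ell\sqrt\varepsilon$. Bounded convergence gives $E\ln\rho(X)\to E\ln\rho(z)$. The right side is thus $R_\varepsilon+H(Q|\sigma)+o(1)$. ∎

We next build a dual variable. Let $\theta=\frac32\varepsilon\ell$. Set $\hat\phi_t=u^m-\theta v^m$ for $t\in(t_{m-1},t_m]$, and extend the first and last values to all of $\mathbb R$. Let $\phi_t$ be the average of $\hat\phi$ over $[t-\varepsilon^{2/3},t+\varepsilon^{2/3}]$. Then

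$$
|\phi_t|\le C,\qquad|\dot\phi_t|\le C\varepsilon^{-2/3},\qquad\int_{\mathbb R}|\dot\phi_t|\,dt\le C, \tag{4.3}
$$

where $|\cdot|$ is the maximum over $\mathcal X$.

The *reduced cost* is $r_t(x,y)=c(x,y)-\phi_t(y)+\phi_t(x)$. It vanishes for $x=y$. For $x\ne y$, Lemma 3.1(i) and the integrality of $v^m$ give

$$
\begin{aligned}
&r_t(x,y)\ge\theta&&\text{for all }t,\\
&r_t(x,y)\ge2\theta&&\text{if }(x,y)\notin\mathcal A_m\text{ and }t\in[t_{m-1}+\varepsilon^{2/3},\,t_m-\varepsilon^{2/3}].
\end{aligned} \tag{4.4}
$$

The *excess* of a label path is

$$
\mathcal E(z)=\int r_{(s+t)/2}(z_s,z_t)\,\omega(ds,dt)\ge0.
$$

Only the set $\{s<1,\ t>0\}$ contributes, and it has finite measure. On this set, the integrand of $\mathcal E-F$ is a function of $z_s$ plus a function of $z_t$. Integrating out the other variable in each term defines a bounded $p$, independent of $z$, such that

$$
\mathcal E(z)=F(z)+\int p_t(z_t)\,\lambda(dt). \tag{4.5}
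$$

The contributions of $(-\infty,0]$ and $[1,\infty)$ make up $p_0$ and $p_1$. For $0<t<1$,

$$
p_t(x)=\frac1\varepsilon\int_0^\infty e^{-h/\varepsilon}\big(\phi_{t+h/2}(x)-\phi_{t-h/2}(x)\big)\,dh. \tag{4.6}
$$

From now on, $\Gamma$ is the dual measure (2.6) for this $p$. By (2.4) and (4.5),

$$
\frac{d\Gamma}{dG_0}(X)=e^{-\mathcal E(z)}g_z(X)\qquad\text{with }z=z^X. \tag{4.7}
$$

**Proposition 4.3.** *Every probability measure $P$ on $\Omega$ satisfies*

$$
I^\varepsilon(P)\ge R_\varepsilon+H(P\,|\,\pi^{d/2}\rho\,\Gamma)-C\varepsilon^{1/3}.
$$

*Proof.* Integrate the inequality

$$
\operatorname{OT}(\mu_t,P_t)\ge E_P\min_x\big\{\tfrac12|X_t-x|^2+p_t(x)\big\}-\langle p_t,\mu_t\rangle
$$

against $\lambda$. This gives

$$
I^\varepsilon(P)\ge\Lambda_\varepsilon+H(P|\rho\Gamma)-\int\langle p_t,\mu_t\rangle\,\lambda(dt).
$$

By the definition of $p$ and (2.3),

$$
-\int\langle p_t,\mu_t\rangle\,\lambda(dt)=\int\langle\phi_{(s+t)/2},\mu_t-\mu_s\rangle\,d\omega=\frac1\varepsilon\int_0^1\langle E\hat\phi_{t+Y},\dot\mu_t\rangle\,dt.
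$$

Here $Y$ is a uniform variable on $[-\varepsilon^{2/3},\varepsilon^{2/3}]$ plus half the difference of two exponential variables of mean $\varepsilon$, all independent. In particular, $EY^2\le C\varepsilon^{4/3}$.

By Lemma 3.1(iii), the jump of $\hat\phi$ at an interior time $t_m$ pairs to zero with $\dot\mu_{t_m}$. Its pairing with $\dot\mu_t$ is therefore $O(|t-t_m|)$. Replacing $E\hat\phi_{t+Y}$ by $\hat\phi_t$ thus changes the last expression by at most

$$
\frac C\varepsilon\int_0^\infty h\,\mathbb P(|Y|\ge h)\,dh\le C\varepsilon^{1/3}.
$$

Finally, (3.1) gives $\varepsilon^{-1}\int_0^1\langle\hat\phi_t,\dot\mu_t\rangle\,dt=\mathsf V/(4\varepsilon)+\frac32\mathsf N\ln\varepsilon$. ∎

The main estimate is the following. It is proved in Section 5.

**Proposition 4.4.** *There are positive measures $\Gamma'$ with $\Gamma'(\Omega)\to0$ such that*

$$
\Gamma\le\int_{\mathbb S^*}G_z\,\kappa(z)\,dz+\Gamma'.
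$$

*Proof of Theorem 4.1.* *Step 1.* For each step path, $G_z$ converges weakly to $\delta_z$. So for a fixed finite measure $\eta$ on $\mathbb S$ and $f\in C_b(\mathbb H)$,

$$
\|f\cdot(\eta G)-(f\eta)G\|_{\mathrm{TV}}\le\iint|f(X)-f(z)|\,G_z(dX)\,\eta(dz)\to0. \tag{4.8}
$$

Let $\sigma^*$ be the restriction of $\sigma$ to $\mathbb S^*$. Proposition 4.4 and (4.8) with $f=\rho$ provide measures $\gamma^\varepsilon\ge\pi^{d/2}\rho\Gamma$ such that $\|\gamma^\varepsilon-\sigma^*G\|_{\mathrm{TV}}\to0$. In particular, $\gamma^\varepsilon\to\sigma^*$ weakly. By Propositions 4.2 and 4.3,

$$
H(P^\varepsilon|\gamma^\varepsilon)-o(1)\le I^\varepsilon(P^\varepsilon)-R_\varepsilon\le H(Q^*|\sigma)+o(1). \tag{4.9}
$$

*Step 2.* Along any sequence $\varepsilon\to0$, the measures $\gamma^\varepsilon$ are tight. The entropy inequality and (4.9) give $P^\varepsilon(A)\ln(1+1/\gamma^\varepsilon(A))\le C$ for all Borel $A$, so the $P^\varepsilon$ are tight as well. Pass to a subsequence with limit $Q$. By (2.1),

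$$
H(Q|\sigma^*)\le\liminf H(P^\varepsilon|\gamma^\varepsilon)\le H(Q^*|\sigma).
$$

In particular, $Q$ lives on $\mathbb S^*$.

All terms of $I^\varepsilon$ are nonnegative, so $\int_0^1\operatorname{OT}(\mu_t,P^\varepsilon_t)\,dt\le\varepsilon^2I^\varepsilon(P^\varepsilon)\to0$. For bounded Lipschitz $f$, the functional $X\mapsto\int_0^1f(t,X_t)\,dt$ is continuous on $\mathbb H$. It follows that $Q_t=\mu_t$ for almost every $t$. This extends to every $t$, since step paths are right-continuous and constant near $1$.

Thus $Q\in\Pi^*$, and uniqueness gives $Q=Q^*$. This proves weak convergence. By (4.9), it also proves the expansion and the convergence $H(P^\varepsilon|\gamma^\varepsilon)\to H(Q^*|\sigma^*)$.

*Step 3.* Fix $a>0$. By (2.1), there is $f\in C_b(\mathbb H)$ with $\int e^f\,d\sigma^*=1$ and $H(Q^*|e^f\sigma^*)\le a$. By Step 2,

$$
H(P^\varepsilon|e^f\gamma^\varepsilon)=H(P^\varepsilon|\gamma^\varepsilon)-\int f\,dP^\varepsilon\longrightarrow H(Q^*|e^f\sigma^*)\le a.
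$$

The mass of $e^f\gamma^\varepsilon$ tends to $1$, and $\|e^f\gamma^\varepsilon-(e^f\sigma^*)G\|_{\mathrm{TV}}\to0$ by (4.8). Apply Pinsker's inequality to the pairs $(P^\varepsilon,e^f\gamma^\varepsilon)$ and $(Q^*,e^f\sigma^*)$. Since $\eta\mapsto\eta G$ contracts total variation, we get $\limsup\|P^\varepsilon-Q^*G\|_{\mathrm{TV}}\le C\sqrt a$. Let $a\to0$. ∎

## 5 Asymptotics of the dual measure

The path $z^X$ can switch infinitely often when $X$ crosses a cell boundary. We first show that these switches come in a few short bursts. We then replace each burst by a step path.

Fix $X$ with $\xi:=\xi^X\in\mathcal T$, and write $z=z^X$ and $\mathcal E=\mathcal E(z)$. Let $\Sigma\subset[0,1]$ be the closed set of times near which the extended path $z$ is not constant. Put

$$
\Delta=\ell^2\varepsilon^{3/2}.
$$

Let $L$ be the largest number of points of $\Sigma$ at mutual distance at least $2\Delta$. The *bursts* $B_1<\dots<B_N$ are the components of $\Sigma+(-\Delta,\Delta)$. There are at most $L$ of them, and their total length is at most $6L\Delta$.

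The path $z$ has a constant value $w_{k-1}$ on the initial segment of length $\Delta$ of $B_k$, and a constant value $w_k$ on the final one. We call $B_k$ *costly* if at least one of the following holds:

- $z$ takes a value outside $\{w_{k-1},w_k\}$ on $B_k$;
- for some $m$, we have $B_k\subset[t_{m-1}+\sqrt\varepsilon,\,t_m-\sqrt\varepsilon]$ and $(w_{k-1},w_k)\notin\mathcal A_m$.

Let $N'$ be the number of costly bursts.

**Lemma 5.1.** *We have $L\le C(1+\ell^{-4}\mathcal E)$. If $\mathcal E\le\ell^2$, then $w_{k-1}\ne w_k$ for all $k$, and*

$$
e^{-\mathcal E}\le(1+o(1))\,\varepsilon^{3(N+N')/2}. \tag{5.1}
$$

*Proof.* *Step 1.* For $t\in\mathbb R$ and $x\in\mathcal X$, define

$$
e_t(x)=\frac1\varepsilon\int_0^\infty e^{-h/\varepsilon}\big(r_{t-h/2}(z_{t-h},x)+r_{t+h/2}(x,z_{t+h})\big)\,dh,\qquad e^*_t=\min_xe_t(x).
$$

These functions are nonnegative. Substituting $s=t\mp h$ and using (4.3) shows that they are $C/\varepsilon$-Lipschitz in $t$. By Fubini's theorem,

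$$
\int_{\mathbb R}e^*_t\,dt\le\int_{\mathbb R}e_t(z_t)\,dt=2\varepsilon^2\mathcal E. \tag{5.2}
$$

For $0<t<1$, expand the squares and use (4.6). We find that $e_t(x)$ equals $\frac12|Kz(t)-x|^2+p_t(x)$ plus a term independent of $x$. Since $X=Kz+\xi$, the point $z_t$ minimizes $e_t(x)-\xi_t\cdot x$. Hence

$$
e_t(z_t)\le e^*_t+C\ell\sqrt\varepsilon\qquad\text{for }0<t<1. \tag{5.3}
$$

Note that $\ell\sqrt\varepsilon=o(\Delta/\varepsilon)$.

*Step 2.* We bound $L$. Put $\psi_t=\phi_t(z_t)$ and let $t\in\Sigma\cap(0,1)$. There are distinct points $x,x'$ that $z$ visits in every neighbourhood of $t$. By continuity, (5.3) holds with either of them in place of $z_t$.

Restrict the integrals defining $e_t(x)$ and $e_t(x')$ to $h<\Delta$, and average the two. We have $c(w,x)+c(w,x')\ge c_0$ for all $w\in\mathcal X$, and $\phi$ varies by $o(1)$ on this range. Therefore

$$
e^*_t+C\ell\sqrt\varepsilon\ge\frac\Delta{2\varepsilon}\Big(c_0-\frac1\Delta\int_0^\Delta(\psi_{t+h}-\psi_{t-h})\,dh-o(1)\Big).
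$$

So at least one of the following holds:

$$
\text{(a)}\ \ e^*_t\ge\frac{c_0\Delta}{8\varepsilon},\qquad\qquad\text{(b)}\ \ \int_{t-\Delta}^t\int_t^{t+\Delta}(\psi_{s'}-\psi_s)\,ds'\,ds\ge\frac{c_0\Delta^2}2.
$$

In case (a), the Lipschitz bound gives $\int_{t-\Delta}^{t+\Delta}e^*_s\,ds\ge\Delta^2/(C\varepsilon)=\ell^4\varepsilon^2/C$. By (5.2), a $2\Delta$-separated set contains at most $C\ell^{-4}\mathcal E$ such times.

For case (b), consider the strip $U=\{0<s'-s<2\Delta\}$. The function $\psi$ is bounded and is constant near $+\infty$ and near $-\infty$. Thus

$$
\int_U(\psi_{s'}-\psi_s)\,ds\,ds'=2\Delta^2(\psi_{+\infty}-\psi_{-\infty})=O(\Delta^2).
$$

Since $c\ge0$, we also have

$$
\psi_s-\psi_{s'}\le r_{(s+s')/2}(z_s,z_{s'})+\int_s^{s'}|\dot\phi|.
$$

So the negative part of $\psi_{s'}-\psi_s$ has integral at most $2\varepsilon^3\mathcal E+C\Delta^2$ over $U$. The same bound follows for the positive part. The squares in (b) lie in $U$ and are disjoint for $2\Delta$-separated times. Since $\Delta^2=\ell^4\varepsilon^3$, there are at most $C(1+\ell^{-4}\mathcal E)$ of them. This proves the bound on $L$.

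*Step 3.* Assume from now on that $\mathcal E\le\ell^2$. Then $N\le C$, and each burst has length at most $C\Delta$. The Lipschitz bound and (5.2) give $e^*_t\le C\ell\sqrt\varepsilon$ for all $t$. By (5.3),

$$
e_t(z_t)=o(\Delta/\varepsilon)\qquad\text{on }(0,1). \tag{5.4}
$$

The pairs with $s$ in the initial segment of $B_k$ and $t$ in the final segment have $\omega$-measure at least $\ell^4/2$. Since $\mathcal E\le\ell^2$, (4.3) implies

$$
r_t(w_{k-1},w_k)=o(1)\qquad\text{whenever }\operatorname{dist}(t,B_k)\le\ell^2\varepsilon. \tag{5.5}
$$

Suppose that $x=z_t\notin\{w_{k-1},w_k\}$ for some $t\in B_k$. Then $t$ lies between the two segments. It also lies in $(0,1)$, because $z$ is constant on $(-\infty,0]$ and on $[1,\infty)$. Keep only the two segments in the integral defining $e_t(x)$. By (5.4), we get $r_t(w_{k-1},x)+r_t(x,w_k)=o(1)$. Now

$$
r_t(w_{k-1},x)+r_t(x,w_k)-r_t(w_{k-1},w_k)=c(w_{k-1},x)+c(x,w_k)-c(w_{k-1},w_k).
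$$

The left side is $o(1)$, and the right side belongs to a fixed finite set. So the right side is zero. The identity holds at every time, and (4.4) gives

$$
r_s(w_{k-1},w_k)=r_s(w_{k-1},x)+r_s(x,w_k)\ge2\theta\qquad\text{for all }s.
$$

In particular, $w_{k-1}\ne w_k$. If there is no such $x$, then $w_{k-1}\ne w_k$ because $z$ is not constant on $B_k$.

Together with (4.4), this shows that, at times within $\ell^2\varepsilon$ of $B_k$, the reduced cost of $(w_{k-1},w_k)$ is at least $\theta$. It is at least $2\theta$ if $B_k$ is costly.

*Step 4.* Let $s<t$ lie outside the bursts, with $t-s\le\ell^2\varepsilon$. Let $B_i,\dots,B_j$ be the bursts between them, and put $\bar t=(s+t)/2$. Then

$$
r_{\bar t}(z_s,z_t)-\sum_{k=i}^jr_{\bar t}(w_{k-1},w_k)=c(w_{i-1},w_j)-\sum_{k=i}^jc(w_{k-1},w_k).
$$

The left side is at least $-o(1)$ by (5.5). The right side belongs to a fixed finite set, since $N\le C$. So both sides are nonnegative.

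For each $k$, the pairs of this kind that enclose $B_k$ have $\omega$-measure at least $\varepsilon^{-1}(1-C\Delta/\varepsilon)$. Indeed, the pairs enclosing a given point of $B_k$ have measure $1/\varepsilon$. Among them, those with an endpoint in a burst have measure at most $C\Delta/\varepsilon^2$, and those with $t-s>\ell^2\varepsilon$ have measure $(1+\ell^2)e^{-\ell^2}/\varepsilon$. Integrating and using Step 3, we obtain

$$
\mathcal E\ge\Big(1-\frac{C\Delta}\varepsilon\Big)\frac\theta\varepsilon\,(N+N')=\tfrac32\ell\,(N+N')-o(1).
$$

This is (5.1). ∎

**Lemma 5.2.** *Let $\bar z$ be obtained by rearranging $z$ inside $j$ disjoint subintervals of $(0,1)$, each of length at most $C\Delta$. Suppose that within each interval the time spent at each point of $\mathcal X$ is unchanged. Then $g_z(X)\le\exp(j\varepsilon^{1/7})\,g_{\bar z}(X)$.*

*Proof.* Apply (2.2), and put $f=\bar z-z$. Since $f$ has mean zero on each interval and $\xi\in\mathcal T$,

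$$
|\langle\xi,f\rangle_\lambda|\le Cj\,\varepsilon^{-2}\varepsilon^{2/3}\Delta=Cj\,\ell^2\varepsilon^{1/6}.
$$

The primitive of $f$ is supported on the intervals and bounded by $C\Delta$. The Fourier transform of $\frac\varepsilon2e^{-|t|/\varepsilon}$ at frequency $k$ is $\varepsilon^2/(1+\varepsilon^2k^2)\le k^{-2}$. By Plancherel's theorem,

$$
\langle f,Kf\rangle_\lambda\le Cj\,\varepsilon^{-4}\Delta^3=Cj\,\ell^6\sqrt\varepsilon.
$$

The two bounds prove the lemma. ∎

*Proof of Proposition 4.4.* We bound the density (4.7) pointwise on $\{\xi^X\in\mathcal T\}$, in three cases. Recall that each $g_\zeta$ has $G_0$-integral one.

*Step 1: large excess.* Suppose $\mathcal E>\ell^2$, and let $k=\lfloor\mathcal E\rfloor$. Cut $[0,1]$ into equal intervals of length between $\Delta$ and $2\Delta$. At most $CL$ of them meet $\Sigma$. In the interior of each of these, rearrange $z$ so that it takes its values in a fixed order. Then round the jump times in $(0,1)$ down to multiples of $\varepsilon^3$, keeping the values at $0$ and $1$. Call the result $\zeta$.

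Since $|X|\le C$, formula (2.2) shows that the rounding changes $\ln g$ by at most $CL\varepsilon$. With Lemma 5.2, this gives $g_z(X)\le e^Lg_\zeta(X)$.

By Lemma 5.1, $\zeta$ has at most $C(1+\ell^{-4}k)$ jumps. So it belongs to a set $\mathcal Z_k$ of label paths, independent of $X$, with $\ln|\mathcal Z_k|\le C\ell(1+\ell^{-4}k)$. In this case the density (4.7) is therefore at most

$$
\sum_{k\ge\ell^2-1}e^{-k+C(1+\ell^{-4}k)}\sum_{\zeta\in\mathcal Z_k}g_\zeta(X).
$$

The integral of this function is at most $\sum_{k\ge\ell^2-1}e^{C\ell-k/2}=o(1)$.

*Step 2: small excess and an irregular burst.* Suppose $\mathcal E\le\ell^2$, so that $N\le C$. Call the bursts *crowded* if two of them are at distance less than $\sqrt\varepsilon$, or if one is at distance less than $\sqrt\varepsilon$ from $\{t_0,\dots,t_M\}$. Suppose that they are crowded or that $N'\ge1$.

Rearrange $z$ in a fixed order on each $B_k\cap(0,1)$ to obtain $\bar z$. Round its jump times down to multiples of $\varepsilon^{3/2}/\ell^2$ to obtain $\zeta$, again keeping the endpoint values. We have

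$$
|X-K\bar z|\le C\Delta/\varepsilon=C\ell^2\sqrt\varepsilon,\qquad\int_0^1|\zeta-\bar z|\,dt\le C\varepsilon^{3/2}/\ell^2.
$$

So (2.2) and Lemma 5.2 give $g_z(X)\le Cg_\zeta(X)$.

Each burst produces at most $n+1$ jumps of $\zeta$, all within $C\Delta$ of one another. For given $N$, there are thus at most $\ell^C\varepsilon^{-3N/2}$ possible paths $\zeta$. For crowded bursts, the position of one burst is confined to a set of length $C\sqrt\varepsilon$ once the others are given, and the count drops to $\ell^C\varepsilon^{1/2-3N/2}$.

By (5.1), the density in this case is bounded by a fixed combination of the functions $g_\zeta$, with total weight at most $\ell^C(\varepsilon^{3/2}+\varepsilon^{1/2})=o(1)$.

*Step 3: the main term.* In the remaining case, $\mathcal E\le\ell^2$, $N'=0$, and the bursts are not crowded. Rearrange $z$ on each $B_k$ so that $w_{k-1}$ comes before $w_k$. This gives a path in $\mathbb S^*$ with one jump $D_k=w_k-w_{k-1}$ at a time $s_k\in B_k$. For $h\in[-\Delta,\Delta]^N$, let $\zeta^h\in\mathbb S^*$ be the same path with jump times $s_k+h_k$.

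The difference $\zeta^h-z$ is supported on $N$ intervals of length at most $C\Delta$, and its integral over the $k$-th is $-h_kD_k$. On that interval, $\xi=\xi_{s_k}+O(\varepsilon^{2/3})$. The kernel $e^{-|t-s|/\varepsilon}$ is $1+O(\Delta/\varepsilon)$ within an interval and at most $e^{-1/(2\sqrt\varepsilon)}$ between different intervals. So (2.2) gives

$$
\ln\frac{g_{\zeta^h}(X)}{g_z(X)}=-\sum_k\Big(\frac{h_k\,\xi_{s_k}\cdot D_k}{\varepsilon^2}+\frac{h_k^2|D_k|^2}{4\varepsilon^3}\Big)+O\big(\ell^2\varepsilon^{1/6}+\ell^6\sqrt\varepsilon\big).
$$

Exponentiate and integrate over the cube. By symmetry and $\cosh\ge1$, dropping the linear term can only decrease the integral. Since $\Delta/\varepsilon^{3/2}\to\infty$,

$$
\int_{[-\Delta,\Delta]^N}g_{\zeta^h}(X)\,dh\ge(1-o(1))\,g_z(X)\prod_k\frac{2\sqrt\pi\,\varepsilon^{3/2}}{|D_k|}.
$$

Together with (5.1), this yields

$$
e^{-\mathcal E}g_z(X)\le(1+o(1))\int_{\mathbb S^*}g_\zeta(X)\,\kappa(\zeta)\,d\zeta.
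$$

The case $N=0$ is included, because $d\zeta$ gives mass one to each constant path.

*Step 4.* Since $\int_{\mathbb S^*}\kappa(z)\,dz<\infty$, Steps 1–3 prove the proposition for the restriction of $\Gamma$ to $\{\xi^X\in\mathcal T\}$. In particular, this restriction has bounded mass. By Lemma 2.3, the rest of $\Gamma$ has mass $o(1)$. ∎

## 6 Examples

In both examples $\gamma$ is a Brownian motion, so Proposition 3.3 applies.

### 6.1 Points on a line

Let $d=1$ and $x_1<\dots<x_n$. Put $F_i(t)=\mu_t(\{x_1,\dots,x_i\})$. By Proposition 3.2, only neighbouring points communicate. The flux is then determined by the data, and

$$
\mathsf V=\sum_{i=1}^{n-1}(x_{i+1}-x_i)^2\int_0^1|\dot F_i|\,dt,\qquad\mathsf N=\sum_{i=1}^{n-1}\int_0^1|\dot F_i|\,dt.
$$

The limit jumps from $x_i$ to $x_{i+1}$ at rate $(\dot F_i)^-/\mu_t(x_i)$, and back at rate $(\dot F_i)^+/\mu_t(x_{i+1})$. The logarithmic term changes sign at $\mathsf N=1/3$.

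### 6.2 The vertices of a square

Let $\mathcal X=\{0,1\}^2$. Suppose that the weight of $(0,0)$ decreases at a constant rate $j>0$ and the weight of $(1,1)$ increases at the same rate. The other two vertices keep constant weights $a$ and $b$.

All three stages of the selection are needed here. The diagonal and the two routes along the sides each have quadratic variation $2$, so $\mathsf V=2j$ and the first stage does not choose between them. The second stage excludes the diagonal and gives $\mathsf N=2j$. The third stage minimizes

$$
j_a\ln\frac{j_a^2}a+j_b\ln\frac{j_b^2}b\qquad\text{subject to }j_a+j_b=j,
$$

where $j_a$ and $j_b$ are the fluxes through the two intermediate vertices. Hence $j_a:j_b=\sqrt a:\sqrt b$. In the limit, all the transferred mass is relayed through the two vertices whose weights never change, in proportion to the square roots of those weights.
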